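# Polylogarithmic Regret without Gaps: Smoothed Analysis of Combinatorial Semi-Bandits with Probabilistically Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

General regret bounds for combinatorial multi-armed bandits with probabilistically triggered arms (CMAB-T) either grow as $\sqrt T$ or contain an inverse gap. In many applications the gap is exponentially small or zero, even for generic arm means. We show that neither cost is typical. Suppose each of the $m$ means has conditional density at most $\phi$ given the others, as happens when adversarial means are perturbed by noise of width $1/\phi$. For every problem whose actions adaptively trigger independent Bernoulli arms, each at most once, and earn a reward in $[0,1]$, we obtain expected regret $O(\phi m\log^6(mT))$. The action space and the reward function are otherwise arbitrary, and the algorithm does not know $\phi$. For correlated arms, we consider monotone multilinear rewards with triggering probability modulated (TPM) smoothness constant $B$ and at most $K$ triggerable arms per action. The unmodified CUCB algorithm with an exact oracle then has expected regret $O(B\phi mK\log^4T)$, and regret $O(\log^2T)$ for almost every mean vector. Lower bounds show that both expected regret bounds are optimal up to logarithmic factors.

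## 1 Introduction

In a stochastic multi-armed bandit (MAB), a player repeatedly chooses among $m$ arms with unknown means. Her regret is the expected reward she loses by not knowing them. In CMAB-T [7], she chooses a combinatorial action, which triggers a random set of arms and reveals their outcomes. Examples include influence maximization, cascading bandits [12], and adaptive stochastic optimization [2].

Early regret bounds for CMAB-T contained the inverse of the smallest triggering probability, which can be exponentially large. Wang and Chen [24] removed this factor with their TPM condition. For the CUCB algorithm they proved bounds with leading terms

$$O\Big(\sum_i \frac{B^2K\log T}{\Delta^i_{\min}}\Big)\qquad\text{and}\qquad O\big(B\sqrt{mKT\log T}\big),$$

where $\Delta^i_{\min}$ is the infimum of the positive gaps of actions that can trigger arm $i$.

However, rare events return through the gaps. Two adaptive actions that differ only after an exponentially unlikely history have exponentially close rewards. In the continuous action spaces allowed in [24], the minimum gap is zero. Perturbing the means repairs neither problem, so in these cases only the $\sqrt T$ bound is useful. This leaves a basic question open: does a typical instance of a large combinatorial problem have logarithmic or square-root regret?

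We answer it in the framework of smoothed analysis [22, 5]. An adversary chooses the problem and a prior for the means with conditional densities at most $\phi$. The player does not know the prior. Our results are as follows.

1. For adaptively triggered independent arms, one algorithm has expected regret $\tilde O(\phi m)$ on every problem (Theorem 1). If an arm can be triggered $H$ times per round, the bound is $\tilde O((\phi+H)m)$. This covers factored Markov decision processes (MDPs) with exponentially many states.
2. For correlated arms and multilinear rewards under the conditions of [24], CUCB has expected regret $\tilde O(B\phi mK)$ (Theorem 2).
3. Up to logarithmic factors, the smoothed minimax regrets are $\min\{\phi m,\sqrt{mT}\}$ in the first model with $H=1$, and $B\min\{\phi mK,\sqrt{mKT}\}$ in the second (Theorem 3).

Here $\tilde O$ hides powers of $\log(mHT)$. The bounds do not involve gaps, the number of actions, or the smallest triggering probability.

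The reason is that, at a typical mean vector, near-optimal actions have nearly equal gradients, measured relative to their triggering probabilities. An estimation error therefore moves their rewards by nearly the same amount and cancels when they are compared. The main text explains this argument, and the supplementary material contains complete proofs.

**Related Work.** Lai [14] showed that the Bayes regret of classical MAB is of order $\log^2T$ under regular priors. Atsidakou et al. [3] gave finite-time upper bounds of this order. Liu et al. [16] sharpened the bounds of [24] using variance information, with bounds that still contain gaps or $\sqrt T$. For adaptive stochastic optimization, the bounds of [2] were recently improved to the optimal worst-case rate [26, 10, 9]. Section 4.3 compares these results with ours. Smoothed analysis has also been applied to contextual bandits [11], where the contexts are perturbed in every round. Here the unknown parameter is perturbed once.

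Several of our tools have precedents. Isolation lemmas separate the best and second-best solutions of discrete linear problems [17, 5]. Generic quadratic growth in convex optimization follows from Alexandrov's theorem [8], and bounded curvature of the optimal value gives logarithmic regret under full information [1]. Our Lemma 1 is a quantitative version of these ideas that tracks triggering probabilities. Lemma 2(a) is a Cramér–Rao inequality, close to the decision tree inequality of [19]. Elimination with designs based on Gaussian width appears in [23], and our pruning step resembles R-max [6].

## 2 General Framework

An instance has $m$ arms with unknown mean vector $\mu\in[0,1]^m$ and a known, possibly infinite, action space $\mathcal S$. Action $S$ has expected reward $r_S(\mu)$. Let $\mathrm{opt}(\mu)=\sup_S r_S(\mu)<\infty$ and $\Delta_S=\mathrm{opt}(\mu)-r_S(\mu)$. An algorithm that plays $S_1,\dots,S_T$, where $T\ge2$, has regret

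$$Reg_\mu(T)=\mathbb E\sum_{t=1}^T\Delta_{S_t}.$$

**Definition 1 (Smooth prior).** A distribution of $\mu$ on $[0,1]^m$ is *$\phi$-smooth* if, for every $i$, the conditional law of $\mu_i$ given the other coordinates has density at most $\phi$.

Necessarily $\phi\ge1$. The uniform prior is $1$-smooth. Drawing each mean independently and uniformly from an adversarial interval of length $1/\phi$ gives a $\phi$-smooth prior. Mixtures of $\phi$-smooth priors are $\phi$-smooth.

We study two kinds of instances.

**Sequential instances.** A *procedure* triggers arms one at a time. Each trigger of arm $i$ returns a fresh Bernoulli$(\mu_i)$ outcome, and no arm is triggered more than $H$ times. The next arm, the decision to stop, and the final reward $R\in[0,1]$ are arbitrary functions of past outcomes and private randomness. In a *sequential instance*, $\mathcal S$ is any set of procedures, and the player observes all outcomes. We write $p_i^{\mu,S}$ for the expected number of triggers of arm $i$. For $H=1$ this is the triggering probability.

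**General instances.** This is the model of [24]. In each round, an outcome vector in $[0,1]^m$ is drawn independently from a distribution $D\in\mathcal D$ with mean $\mu$. Its coordinates may be correlated. Action $S$ triggers and reveals arm $i$ with probability $p_i^{D,S}$, and a revealed outcome of arm $i$ has mean $\mu_i$. For each action, at most $K$ arms have $p_i^{D,S}>0$. We assume that every point of $[0,1]^m$ is the mean of some member of $\mathcal D$. After $\mu$ is drawn, the environment may choose any $D\in\mathcal D$ with that mean.

We use three conditions for general instances. The first two are those of [24].

**Condition 1 (Monotonicity).** Each $r_S$ is nondecreasing in every coordinate.

**Condition 2 (TPM bounded smoothness).** If $D\in\mathcal D$ has mean $\mu$, then $|r_S(\mu)-r_S(\mu')|\le B\sum_ip_i^{D,S}|\mu_i-\mu_i'|$ for all $S$ and $\mu'$.

**Condition 3 (Multilinearity).** Each $r_S$ is affine in every coordinate separately.

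Throughout, $C$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We set $L=C_0\ln(2mHT)$ for a sufficiently large absolute constant $C_0$, and we read $0/0$ as $0$.

### 2.1 Examples with Vanishing Gaps

In influence maximization, the arms are the edges of a graph, and a seed set starts a cascade that triggers the edges leaving active nodes. In the continuous version [25], an action is a discount vector that determines a random seed set. If the reward is continuous and nonconstant on the connected action space, there are arbitrarily small positive gaps.

Finite adaptive problems behave similarly. Suppose each action observes arms $1,\dots,m-1$ and then, depending on their outcomes, takes either reward $1/2$ or the outcome of arm $m$. Consider the action that errs only on the least likely history. It shows that $\Delta^i_{\min}\le2^{1-m}$ for every $i$ and almost every $\mu$.

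## 3 Triggering Probability Modulated Isolation

The first lemma concerns one coordinate. Think of $f$ as the reward of an action as a function of one mean, and of $w_f$ as the triggering probability of that arm.

**Lemma 1 (Isolation).** Let $\mathcal F$ be a family of polynomials $f(x)=\alpha_f+\beta_fx+\gamma_fx^2$ with weights $w_f\in[0,H]$, such that $|\beta_f|,|\gamma_f|\le bw_f$ and $F=\sup_{f\in\mathcal F}f$ is finite. Let $0<\eta\le1/2$. There is a function $\Lambda:[0,2]\to[1,\infty]$ with the following properties.

(a) If $\Lambda(x)<\infty$, then for all $f,g\in\mathcal F$,
$$(f'(x)-g'(x))^2\le b\,\Lambda(x)\,\big(\max\{w_f,w_g\}+\eta\big)\,\big(2F(x)-f(x)-g(x)\big).$$

(b) The set $\{\Lambda>\lambda\}$ has Lebesgue measure at most $C\ln(H/\eta)/\lambda$. Hence, if $x$ has density at most $\phi$, then $\mathbb E\min\{\Lambda(x),T\}\lesssim\phi\ln(H/\eta)\ln T$.

For sequential instances we use the angles $\theta_i\in[0,\pi/2]$ defined by $\mu_i=\sin^2\theta_i$. We write $r_S(\theta)$, $\mathrm{opt}(\theta)$ and $p^{\theta,S}$, and take gradients in these coordinates. Every procedure satisfies a second-order form of the TPM condition.

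**Lemma 2 (Second-order TPM smoothness).** Let $S$ be a procedure and $\vartheta,\theta\in[0,\pi/2]^m$. Put $g=\nabla r_S(\vartheta)$, $p=p^{\vartheta,S}$ and $Q=\sum_ip_i(\theta_i-\vartheta_i)^2$. Then

(a) $|g_i|\le p_i\sin2\vartheta_i$ and $\sum_ig_i^2/p_i\le\min\{1,4r_S(\vartheta)\}$;

(b) $|r_S(\theta)-r_S(\vartheta)-\langle g,\theta-\vartheta\rangle|\le55Q$;

(c) $r_S(\theta)\le2r_S(\vartheta)+56Q$.

To obtain the optimal dependence on $m$, we must also use the independence of the estimation errors. We represent these errors by a uniform sign vector $\xi\in\{\pm1\}^m$.

**Definition 2 (Plan).** A *plan* $\pi$ consists of an anchor $\vartheta$ and a randomized rule that, given $\xi$, selects a procedure $S$ from a finite list. The listed procedures need not belong to $\mathcal S$, but they must satisfy $r_S\le\mathrm{opt}$ everywhere. With $g=\nabla r_S(\vartheta)$ and $p=p^{\vartheta,S}$, we require $\mathbb E[g_j\mid\xi]$ to be nondecreasing in $\xi_j$ for each $j$. Define

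$$w_i=\mathbb Ep_i,\qquad c_i=\mathbb E[\xi_ig_i]\ge0,\qquad W(\pi)=\sum_i\frac{c_i}{\sqrt{w_i+1/T}},$$

$$Q_\pi(\theta)=\sum_iw_i(\theta_i-\vartheta_i)^2,\qquad f_\pi(\theta)=\mathbb E\big[r_S(\vartheta)+\langle g,\theta-\vartheta\rangle\big]-56Q_\pi(\theta).$$

The quantity $W(\pi)/\sqrt N$ measures how much apparent reward the plan can extract from the estimation noise left after $N$ rounds of its own play. Lemma 2 and the bound $c_i^2\le w_i\,\mathbb E[g_i^2/p_i]$ give

$$\mathbb Er_S(\theta)-111Q_\pi(\theta)\le f_\pi(\theta)\le\mathrm{opt}(\theta)-Q_\pi(\theta),\qquad \sum_i\frac{c_i}{\sqrt{w_i}}\le\sqrt m.\tag{1}$$

**Lemma 3 (Width of near-optimal plans).** Fix a sequential instance and $s\ge T^{-1/2}$. There are functions $\Lambda_i(\theta)\ge1$ such that, for every $\theta$ and every plan $\pi$,

$$sW(\pi)\le\mathrm{opt}(\theta)-f_\pi(\theta)+Cs^2L\sum_i\Lambda_i(\theta).$$

Under every $\phi$-smooth prior, they satisfy $\mathbb E\min\{\Lambda_i,T\}\lesssim\phi L^2$.

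## 4 Algorithms and Regret Bounds

Our algorithm for sequential instances has two components.

**Pruning.** Let $n_{i,o}$ count the past outcomes $o\in\{0,1\}$ of arm $i$, and let $n_i=n_{i,0}+n_{i,1}$. Let $\vartheta_i$ be the angle of the empirical mean, chosen arbitrarily if $n_i=0$. With these counts held fixed, assign cost $L^3/n_{i,o}\in(0,\infty]$ to a trigger of arm $i$ that returns $o$. The *pruned procedure* $S^\circ$ follows $S$, but aborts with reward $0$ as soon as its total cost exceeds $1$. Put

$$g_S=\nabla r_{S^\circ}(\vartheta),\qquad p_S=p^{\vartheta,S^\circ},\qquad u_S=L^3\sum_i\frac{p_{S,i}}{1+n_i}.$$

**Balanced plans.** Let $A$ be a finite set of actions. Consider a randomized rule that selects $S\in A$ given $\xi$. Put $w_i=\mathbb Ep_{S,i}$ and $\sigma_i=(Nw_i+HL)^{-1/2}$. The rule is *$N$-balanced* if it always selects a maximizer over $A$ of

$$\mathrm{score}_S(\xi)=\sum_i\big(g_{S,i}\sigma_i\xi_i+HL\,p_{S,i}\sigma_i^2\big).$$

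For such a rule, let $\Psi_N=\mathbb E\max_{S\in A}\mathrm{score}_S(\xi)$. Appendix B.2 shows that balanced rules exist and that $\Psi_N\to0$ as $N\to\infty$.

> **Algorithm 1: Balanced elimination.** Here $c>0$ is a sufficiently small absolute constant.
>
> Choose a finite $A\subseteq\mathcal S$ with $\max_{S\in A}r_S\ge\mathrm{opt}-1/T$ everywhere, and set $\varepsilon=1$. Repeat the following phase until $T$ rounds have been played.
>
> 1. *Coverage.* While some $S\in A$ has $u_S>c\varepsilon$, play it and recompute all pruning quantities.
> 2. *Design.* Freeze the pruning quantities until the phase ends. For $N=1,2,4,\dots$, choose an $N$-balanced rule. Stop at the first $N$ with $\Psi_N\le c\varepsilon/L$.
> 3. *Sampling.* For $32N$ rounds, draw a fresh $\xi$ and play the action selected by this rule.
> 4. *Estimation.* Call arm $i$ *heavy* if $Nw_i\ge HL$. If a heavy arm has at least $k_i=\lceil2Nw_i\rceil$ outcomes from Step 3, let $\tilde\theta_i$ be the angle of the mean of the first $k_i$. For all other arms, let $\tilde\theta_i=\vartheta_i$.
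> 5. *Elimination.* Let $\tilde r_S=r_{S^\circ}(\vartheta)+\langle g_S,\tilde\theta-\vartheta\rangle$. Keep the actions with $\tilde r_S\ge\max_{S'\in A}\tilde r_{S'}-\varepsilon/4$, and halve $\varepsilon$.

The initial set $A$ exists because the functions $r_S$ form a bounded subset of a finite-dimensional space of polynomials.

**Theorem 1.** On every sequential instance, Algorithm 1 satisfies the following bounds.

(1) For every $\phi$-smooth prior,
$$\mathbb E_\mu Reg_\mu(T)\lesssim\phi mL^6+HmL^4.$$

(2) For every $\mu$,
$$Reg_\mu(T)\lesssim L\sqrt{mT}+HmL^4.$$

By Markov's inequality, the mean vectors with regret above $R$ occupy only an $\tilde O(Hm/R)$ fraction of the cube.

For general instances we use CUCB [7, 24]. Suppose arm $i$ has $T_i$ observations with mean $\hat\mu_i$ before round $t$. CUCB sets $\bar\mu_i=\min\{1,\hat\mu_i+\sqrt{3\ln t/(2T_i)}\}$, with $\bar\mu_i=1$ if $T_i=0$. It then plays the action returned by an oracle on input $\bar\mu$. We assume the oracle returns an exact maximizer for every input.

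**Theorem 2.** On every general instance satisfying Conditions 1–3, CUCB satisfies the following bounds.

(1) For every $\phi$-smooth prior,
$$\mathbb E_\mu Reg_\mu(T)\lesssim B\phi mK\ln^4T.$$

(2) For Lebesgue-almost every $\mu$, $Reg_\mu(T)=O(\ln^2T)$, with a constant depending on the instance and on $\mu$.

### 4.1 Main Ideas in the Regret Analysis

We ignore logarithms and take $H=1$. Suppose all surviving actions have gap at most $\varepsilon$. The worst-case width $\sqrt m$ in (1) suggests that $m/\varepsilon^2$ rounds are needed to halve $\varepsilon$. This costs regret $m/\varepsilon$ and leads to $\sqrt{mT}$. Lemma 3 shows that the typical width is only $\sqrt{\phi m\varepsilon}$. Then $\phi m/\varepsilon$ rounds suffice, and each phase costs $\phi m$.

To prove Lemma 1, we sort actions into geometric classes by weight, as in the triggering probability groups of [24]. In the class of weight at most $u$, the derivative of the best reward has total variation $O(u)$. A maximal inequality then bounds its curvature by $O(\phi u)$ at a typical point, at all scales simultaneously. The factor $u$ compensates for the slow rate at which a rarely triggered arm is learned.

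Adding up the errors arm by arm would lose another factor of $m$. To avoid this, we apply Lemma 1 to a larger optimization problem, whose solutions are plans and whose objective is $f_\pi+sW(\pi)$. Fixing $\xi_i$ to $+1$ or $-1$ in a near-optimal plan gives two plans whose slopes in coordinate $i$ differ by about $2c_i$. The level-1 inequality of Boolean analysis shows that the resulting losses in width, summed over all $i$, are only about $W(\pi)$. Isolation then forces the $c_i$ to be small.

### 4.2 Applications

**Influence maximization and cascading bandits.** Both are sequential instances with $H=1$, after scaling the reward. Theorem 1 gives $\tilde O(\phi|V||E|)$ for discrete or continuous influence maximization on a graph $(V,E)$, and $\tilde O(\phi m)$ for cascading bandits under any constraint.

These problems also satisfy Conditions 1–3. Condition 2 is proved in Lemmas 1 and 2 of [24], and extends to random seed sets by averaging. Thus CUCB has regret $O(\log^2T)$ for almost every instance of continuous influence maximization, although the minimum gap is zero.

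**Adaptive stochastic optimization.** Consider $n$ independent variables with known supports of size $k$, as in Pandora's box, prophet inequalities or stochastic knapsack. Generate a variable $X$ by flipping coins with means $\Pr\{X=x_j\mid X\ge x_j\}$, $j<k$, until the first success. Observing $X$ is equivalent to observing these flips. If the coin means have a $\phi$-smooth prior and rewards lie in $[0,1]$, the regret is $\tilde O(\phi nk)$.

**Factored MDPs** [20]. Consider episodes of length $h$ with $d$ binary state variables and a known initial state. Each variable is updated independently given at most $q$ current variables and one of $a$ controls. The episode reward is a known function of the trajectory with values in $[0,1]$. Each transition parameter is an arm, so $m\le da2^q$ and $H=h$. The smoothed regret is $\tilde O((\phi+h)da2^q)$ for any policy class, although there are $2^d$ states.

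### 4.3 Discussions and Comparisons

**Comparison with [24] and [16].** Up to logarithms, Theorem 2(1) is the gap-dependent bound of [24] with every gap replaced by $B/\phi$. It cannot be obtained by averaging the bounds in those papers, because their gaps may vanish almost surely.

Condition 2 cannot be dropped. Adapting an example of [24], let one action pay $1/2$, and let the other trigger a single Bernoulli arm with probability $p$ and pay $1/p$ times its outcome. For $T\le1/(2p)$, nothing is observed with probability at least $1/2$. The regret under the uniform prior is then $\Omega(T)$.

**Comparison with [26, 10, 9] on adaptive stochastic optimization.** This line of work establishes the worst-case rate $\tilde O(\sqrt{nkT})$, and $\tilde O(\sqrt{nT})$ under stronger structure. The result of [9] does not need monotonicity, so the rate in Theorem 1(2) is not new in that setting. Theorem 1(1) shows that a perturbation of width $1/\mathrm{poly}(nk)$ removes all polynomial dependence on $T$. Those papers also treat continuous outcomes and give more efficient algorithms.

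**Comparison with [14, 3] on Bayes regret.** The bounds of [3] integrate inverse gaps over the prior, following [14], and their bound for linear bandits retains an expected inverse minimum gap. Combined with [5], this approach handles linear rewards on finite families of subsets. It gives no useful bound for the examples of Section 2.1. To our knowledge, Theorems 1 and 2 are the first polylogarithmic bounds for CMAB-T whose constants are polynomial in $m$ and uniform over action spaces.

The feedback model matters. Linear bandits on the sphere have Bayes regret of order $\sqrt T$ under a Gaussian prior [21].

## 5 Lower Bound

**Theorem 3.** Let $1\le K\le m/2$, $T\ge m$, $B>0$ and $\phi\ge64\ln(2m)$. There are a general instance satisfying Conditions 1–3 and a $\phi$-smooth prior on which every algorithm has

$$\mathbb E_\mu Reg_\mu(T)\gtrsim B\min\Big\{\frac{\phi mK}{\ln(2m)},\ \sqrt{mKT}\Big\}.$$

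This holds even if the algorithm knows the prior. For $B=K=1$, the instance is also sequential with $H=1$, and the prior is a mixture of $\phi$-smooth product priors.

Together with Theorems 1 and 2 and the worst-case bound of [24], this determines both smoothed minimax regrets up to logarithmic factors in the stated range.

## 6 Conclusion and Future Work

Square-root regret in CMAB-T is confined to a small set of mean vectors, however large the action space and however small its gaps.

Three questions remain. First, Algorithm 1 is not computationally efficient, and Theorem 2 needs an exact oracle. We do not know whether similar bounds hold for approximation regret with an arbitrary approximation oracle. Second, our powers of $\log T$ exceed the $\log^2T$ lower bound of [14]. Third, we do not know whether the additive term $Hm$ is necessary.

# Supplementary Materials

## A Proofs for Section 3

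### A.1 Basic Facts

**Fact 1.** Let $\hat\theta$ be the angle of the mean of $k$ independent Bernoulli$(\sin^2\theta)$ variables. Then $\Pr\{|\hat\theta-\theta|\ge x\}\le2e^{-kx^2}$.

This follows from the Chernoff bound, since $\mathrm{kl}(\sin^2\vartheta,\sin^2\theta)\ge-2\ln\cos(\vartheta-\theta)\ge(\vartheta-\theta)^2$.

**Fact 2 (Level-1 inequality; see [18]).** Let $h:\{\pm1\}^m\to[0,M]$ have $\mathbb Eh>0$, and put $\rho_i=\mathbb E[\xi_ih]/\mathbb Eh$. Then $|\rho|^2\le2\ln(M/\mathbb Eh)$.

Indeed, Jensen's inequality gives $e^{|\rho|^2}\le\mathbb E[he^{\langle\rho,\xi\rangle}]/\mathbb Eh\le(M/\mathbb Eh)e^{|\rho|^2/2}$.

**Fact 3 (see [15, Chapters 4 and 6]).** Let $\|\cdot\|$ be a seminorm on $\mathbb R^m$. Let $Z$ have independent centered coordinates, and let $\sigma_i>0$. For $q\ge2$,

$$(\mathbb E\|Z\|^q)^{1/q}\lesssim\sqrt q\,\big(\mathbb E\max_i|Z_i/\sigma_i|^q\big)^{1/q}\;\mathbb E\|(\sigma_i\xi_i)_i\|.$$

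This is symmetrization, followed by the contraction principle and the Khintchine–Kahane inequality.

### A.2 Proof of Lemma 1

By scaling, assume $b=1$. Consider the levels $u=H2^{-j}$, $0\le j\le\lceil\log_2(H/\eta)\rceil$, omitting those for which no $f$ has $w_f\le u$. Define

$$F_u(x)=ux^2+\sup_{w_f\le u}f(x),\qquad M_u(x)=\sup_{0<h\le1}\frac{F_u(x+h)+F_u(x-h)-2F_u(x)}{uh^2}.$$

If $w_f\le u$, then $f(x)+ux^2$ is convex, and its derivative has absolute value at most $u(1+4|x|)$. So $F_u$ is convex, and the measure $F_u''$ has mass at most $26u$ on $(-1,3)$. The numerator in $M_u$ is at most $hF_u''((x-h,x+h))$. The Hardy–Littlewood maximal inequality for measures therefore gives

$$\mathrm{Leb}\{x\in[0,2]:M_u(x)>\lambda\}\lesssim1/\lambda.$$

Set $\Lambda=8\max\{9,\max_uM_u\}$. A union bound proves the first claim of (b). Integrating the tail over $1\le\lambda\le T$ proves the second.

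For (a), let $u$ be the smallest level with $u\ge\max\{w_f,w_g\}$. Then $u\le2(\max\{w_f,w_g\}+\eta)$. We may assume $d=f'(x)-g'(x)>0$, and we have $d\le18u$. The tangent lines of $f+ux^2$ and $g+ux^2$ give

$$F_u(x+h)+F_u(x-h)\ge f(x)+g(x)+2ux^2+hd.$$

Put $M=\max\{9,M_u(x)\}$. Since $F_u(x)\le F(x)+ux^2$, for $0<h\le1$ we get

$$hd-Muh^2\le2F(x)-f(x)-g(x).$$

The choice $h=d/(2Mu)\le1$ makes the left side equal to $d^2/(4Mu)$, which proves (a). ∎

We will apply this lemma on all lines parallel to a coordinate axis. Replacing the family of weighted polynomials by its closure leaves $F$ unchanged and makes $\Lambda$ jointly measurable in all coordinates.

### A.3 Proof of Lemma 2

By continuity, assume $\vartheta$ is interior. Put $\nu_i=\sin^2\vartheta_i$ and $v_i=\nu_i(1-\nu_i)$. All expectations refer to a run of $S$ under $\nu$.

**(a)** Let $Z_i$ be the sum of $X-\nu_i$ over all outcomes $X$ of arm $i$. These are martingale sums, and each step changes only one of them. Hence they are centered and orthogonal, with $\mathbb EZ_i^2=p_iv_i$ and $\mathbb E|Z_i|\le2p_iv_i$. Differentiating the likelihood gives

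$$\frac{\partial r_S}{\partial\nu_i}=\frac{\mathbb E[(R-\tfrac12)Z_i]}{v_i}\in[-p_i,p_i].$$

Since $d\nu_i/d\vartheta_i=\sin2\vartheta_i=2\sqrt{v_i}$, the first claim follows. Bessel's inequality gives $\sum_ig_i^2/p_i\le4\,\mathrm{Var}(R)\le\min\{1,4r_S(\vartheta)\}$.

**(b)** If step $k$ triggers arm $i$ and returns $X$, let $z_k=(\mu_i-\nu_i)(X-\nu_i)/v_i$. After the procedure stops, let $z_k=0$. Then $1+z_k$ is the likelihood ratio of that step under $\mu$ against $\nu$. Define

$$J=\prod_k(1+z_k)-1-\sum_kz_k,\qquad U=\sum_k\min\{z_k^2,|z_k|\}.$$

We have $\mathbb EJ=0$ and

$$r_S(\theta)-r_S(\vartheta)-\sum_i\frac{\partial r_S}{\partial\nu_i}(\mu_i-\nu_i)=\mathbb E[RJ].$$

Since $R\in[0,1]$, the right side has absolute value at most $\mathbb EJ_-$, where $J_-=\max\{-J,0\}$.

For $z\ge-1$ we have $\min\{z^2,|z|\}\le6(\sqrt{1+z}-1)^2$. At a step that triggers arm $i$, the conditional mean of $(\sqrt{1+z_k}-1)^2$ is $2-2\cos(\theta_i-\vartheta_i)\le(\theta_i-\vartheta_i)^2$. Therefore $\mathbb EU\le6Q$.

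Let $\mathcal E$ be the event that some $|z_k|>1/2$. Then $\Pr\{\mathcal E\}\le4\mathbb EU$. Outside $\mathcal E$,

$$J\ge\sum_k\big(\ln(1+z_k)-z_k\big)\ge-U.$$

On $\mathcal E$, we use $J\ge-1-\sum_kz_k$. Let $M$ be the sum of the terms $z_k\mathbb I\{|z_k|\le1\}$, each centered by its conditional mean. Then $\mathbb EM^2\le\mathbb EU$. Each $z_k$ has conditional mean zero, so also $\mathbb E|\sum_kz_k-M|\le2\mathbb EU$. It follows that

$$\mathbb EJ_-\le\mathbb EU+\Pr\{\mathcal E\}+\sqrt{\mathbb EM^2\,\Pr\{\mathcal E\}}+2\mathbb EU\le9\mathbb EU\le54Q.$$

Finally, $|\mu_i-\nu_i-(\theta_i-\vartheta_i)\sin2\vartheta_i|\le(\theta_i-\vartheta_i)^2$. Passing to angles therefore adds an error of at most $Q$.

**(c)** By (a), $\langle g,\theta-\vartheta\rangle\le\sqrt{4r_S(\vartheta)Q}\le r_S(\vartheta)+Q$. Now apply (b). ∎

### A.4 Proof of Lemma 3

Put $\eta=1/T$, $V_\pi=f_\pi+sW(\pi)$ and $V^*=\sup_\pi V_\pi$. The supremum is finite by (1), and the family of plans does not depend on $\theta$.

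As a function of $\theta_i$ alone, $V_\pi$ is a quadratic polynomial whose nonconstant coefficients have absolute value at most $Cw_i$, and $w_i\le H$. Let $\Lambda_i$ be given by Lemma 1 on each line in direction $i$. The conditional density of $\theta_i$ is at most $\phi\sin2\theta_i\le\phi$, so $\mathbb E\min\{\Lambda_i,T\}\lesssim\phi L^2$.

Fix $\theta$ with $\Gamma=\sum_i\Lambda_i(\theta)<\infty$, and note that $\Gamma\ge m$. We must show that $V^*(\theta)\le\mathrm{opt}(\theta)+Cs^2L\Gamma$. Choose $\pi$ with $V_\pi(\theta)\ge V^*(\theta)-s^2$. Write $y_j=c_j/\sqrt{w_j+\eta}$, $W=\sum_jy_j$ and $Q=Q_\pi(\theta)$.

**Step 1: Fixing one sign.** Let $\xi^{i\pm}$ be $\xi$ with coordinate $i$ set to $\pm1$. Let $\pi^{i\pm}$ have the same anchor as $\pi$ and apply the rule of $\pi$ to $\xi^{i\pm}$. Both are plans, and $f_{\pi^{i+}}+f_{\pi^{i-}}=2f_\pi$.

With $G_j(\xi)=\mathbb E[g_j\mid\xi]$, define

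$$h_j(\xi)=\tfrac12\big(G_j(\xi^{j+})-G_j(\xi^{j-})\big)\in[0,H],\qquad P_j(\xi)=\eta+\mathbb E[p_j\mid\xi]\in[\eta,2H].$$

Their means are $c_j$ and $w_j+\eta$. Put $\alpha_{ji}=\mathbb E[\xi_ih_j]/c_j$ and $\rho_{ji}=\mathbb E[\xi_iP_j]/(w_j+\eta)$. Then $|\alpha_{ji}|\le1$ and $|\rho_{ji}|<1$.

The $i$th term of $W(\pi^{i\pm})$ is zero. For $j\ne i$, the $j$th term equals

$$y_j(1\pm\alpha_{ji})(1\pm\rho_{ji})^{-1/2}\ge y_j(1\pm\alpha_{ji})(1\mp\rho_{ji}/2).$$

The average of the right side over the two signs is $y_j(1-\alpha_{ji}\rho_{ji}/2)$. With $\ell_i=y_i+\sum_jy_j|\alpha_{ji}\rho_{ji}|$, we obtain

$$2V^*(\theta)-V_{\pi^{i+}}(\theta)-V_{\pi^{i-}}(\theta)\le2s\ell_i+2s^2.\tag{2}$$

**Step 2: The total loss.** For $c_j>0$, Fact 2 gives $\sum_i\rho_{ji}^2\lesssim L$ and $\sum_i\alpha_{ji}^2\le2\ln(H/c_j)$. Moreover,

$$y_j\sqrt{\ln(H/c_j)}\lesssim(y_j+\sqrt\eta)\sqrt L.$$

This is immediate when $c_j\ge\eta$. When $c_j<\eta$, use $y_j\le c_j/\sqrt\eta$ and the fact that $x\sqrt{\ln(eH/x)}$ increases on $(0,H]$. By Cauchy–Schwarz and $\sqrt\eta\le s$,

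$$\sum_i\ell_i\lesssim L(W+ms).\tag{3}$$

**Step 3: Isolation.** The weights $w_i^\pm$ of arm $i$ in $\pi^{i\pm}$ lie in $[0,2w_i]$, and

$$\partial_iV_{\pi^{i+}}(\theta)-\partial_iV_{\pi^{i-}}(\theta)=2c_i-112(w_i^+-w_i^-)(\theta_i-\vartheta_i).$$

Apply Lemma 1(a) to these two plans, use (2), and divide by $\sqrt{w_i+\eta}$. This gives

$$y_i\lesssim\sqrt{\Lambda_i(s\ell_i+s^2)}+\sqrt{w_i}\,|\theta_i-\vartheta_i|.$$

Summing over $i$ and using (3),

$$W\lesssim\sqrt{\Gamma sL(W+ms)}+\sqrt{mQ}.$$

Since $m\le\Gamma$, this implies $W\lesssim sL\Gamma+\sqrt{mQ}$. By (1),

$$V^*(\theta)-\mathrm{opt}(\theta)\le s^2+sW-Q\le Cs^2L\Gamma+\big(Cs\sqrt{mQ}-Q\big)\lesssim s^2L\Gamma.\qquad∎$$

## B Main Regret Analysis (Proof of Theorem 1)

Replacing $\mathcal S$ by the initial set $A$ changes the regret by at most $1$, so assume they are equal. Let $\theta$ be the true angle vector. We may generate the outcomes of the arms from independent sequences of i.i.d. samples.

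Call the counts *nice* if $n_i(\theta_i-\vartheta_i)^2\le L$ for every $i$. By Fact 1, they are nice in all rounds, except with probability at most $2mHTe^{-L}$.

### B.1 Pruning

**Lemma 4.** If the counts are nice, then for every action $S$:

(a) $\sum_ip_{S,i}(\theta_i-\vartheta_i)^2\le u_S$ and $0\le r_S(\theta)-r_{S^\circ}(\theta)\le64u_S$;

(b) $p_{S,i}\le3p_i^{\theta,S}+1/(4T)$ for every $i$.

*Proof.* (a) The first claim holds because $(\theta_i-\vartheta_i)^2\le\min\{3,L/n_i\}\le L^3/(1+n_i)$.

Under $\vartheta$, the expected value of $\min\{1,\text{cost}\}$ for a trigger of arm $i$ is at most $\min\{1,2L^3/n_i\}\le4L^3/(1+n_i)$. An abort requires these truncated costs to sum to at least $1$. So $S^\circ$ aborts with probability at most $4u_S$ under $\vartheta$. Apply Lemma 2(c) to the procedure that runs $S^\circ$ and pays $1$ exactly when it aborts. The abort probability under $\theta$ is then at most $8u_S+56u_S$, which proves the second claim.

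(b) Call outcome $o$ of arm $j$ *common* if $n_{j,o}\ge L^3$. Any other outcome causes an abort. Suppose $n_j\ge1$, and let $\nu_o$ and $\mu_o$ be the probabilities of $o$ under $\vartheta_j$ and $\theta_j$. Niceness gives $|\sqrt{\mu_o}-\sqrt{\nu_o}|\le\sqrt{L/n_j}$.

If $o$ is common, then $z_o=\mu_o/\nu_o-1$ satisfies $|z_o|\le3\sqrt{L/n_{j,o}}\le3/L$. Hence $(1+z_o)^{-L}\le1-Lz_o+CL^2z_o^2$, and $\nu_oL^2z_o^2\le9L^3/n_j$. If $o$ is not common, then $\mu_o-\nu_o\le2\sqrt{\nu_oL/n_j}+L/n_j\le3L^2/n_j$. Since $\sum_o(\mu_o-\nu_o)=0$, there is an absolute constant $C_1$ with

$$\sum_{o\text{ common}}\nu_o(1+z_o)^{-L}\le1+C_1L^3/n_j\le e^{C_1L^3/n_j}.$$

Let $Z$ be the running product of the factors $1+z_o$ along a run of $S^\circ$. A trigger of arm $j$ costs at least $L^3/n_j$. Therefore

$$\mathbb I\{\text{no abort so far}\}\,Z^{-L}\exp(-C_1\cdot\text{cost so far})$$

is a supermartingale under $\vartheta$.

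Let $\mathcal E_k$ be the event that $S^\circ$ triggers arm $i$ at least $k$ times. Stop just before the $k$th trigger, or at the end of the run. On $\mathcal E_k$, no abort has occurred and the cost is at most $1$. Thus $\mathbb E_\vartheta[\mathbb I\{\mathcal E_k\}Z^{-L}]\le e^{C_1}$. Splitting according to whether $Z\ge1/e$,

$$\Pr\nolimits_\vartheta\{\mathcal E_k\}\le e\,\mathbb E_\vartheta[Z\,\mathbb I\{\mathcal E_k\}]+e^{C_1-L}=e\Pr\nolimits_\theta\{\mathcal E_k\}+e^{C_1-L}.$$

Sum over $k\le H$. The claim follows from $p_i^{\theta,S^\circ}\le p_i^{\theta,S}$ and $He^{C_1-L}\le1/(4T)$. ∎

### B.2 Balanced Plans

The randomized rules on $A$ form a compact convex set. Map each rule to the set of rules supported on maximizers of the scores that it induces. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, an $N$-balanced rule exists.

Suppose $S$ maximizes the score at $\xi^{j+}$ and $S'$ maximizes it at $\xi^{j-}$. Adding the two optimality inequalities gives $g_{S,j}\ge g_{S',j}$. Also, $r_{S^\circ}\le r_S\le\mathrm{opt}$ everywhere. So a balanced rule defines a plan $\pi_N$ with anchor $\vartheta$ and procedures $S^\circ$.

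Since $\Psi_N=\sum_ic_i\sigma_i+HL\sum_iw_i\sigma_i^2$, inequality (1) and the definition of $W$ give

$$\Psi_N\le\sqrt{\frac mN}+\frac{HmL}N\ \text{ for all }N,\qquad \Psi_N\le\frac{W(\pi_N)}{\sqrt N}+\frac{HmL}N\ \text{ for }N\le T.\tag{4}$$

The first part of each score has mean zero, and the second is nonnegative. Hence

$$\max_{S\in A}HL\sum_ip_{S,i}\sigma_i^2\le\Psi_N,\qquad\mathbb E\max_{S\in A}\sum_ig_{S,i}\sigma_i\xi_i\le\Psi_N.\tag{5}$$

### B.3 Correctness of Elimination

**Lemma 5.** Condition on the history at Step 2. Suppose the counts are nice and Step 3 fits within the horizon. With probability at least $1-(m+1)e^{-L}$, all $S,S'\in A$ satisfy

$$\big|(\tilde r_S-\tilde r_{S'})-(r_S(\theta)-r_{S'}(\theta))\big|\le\varepsilon/4.$$

*Proof.* We have $N\le T$, so every heavy arm has $w_i\ge1/T$. By Lemma 4(b), its expected number of triggers in each round of Step 3 is at least $w_i/4$. These numbers are independent across rounds and lie in $[0,H]$. By the Chernoff bound, their total is at least $4Nw_i\ge k_i$, except with probability $e^{-Nw_i/H}\le e^{-L}$.

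At the cost of failure probability $me^{-L}$, we may therefore define $\tilde\theta_i$ for each heavy arm from the next $k_i$ entries of its sample sequence. These estimates are independent, and $k_i\ge\sigma_i^{-2}$. Lemmas 2(b) and 4(a) give

$$\big|\tilde r_S-r_S(\theta)-\langle g_S,\tilde\theta-\theta\rangle\big|\lesssim u_S\le c\varepsilon.$$

We split the inner product into three parts.

*Arms that are not heavy.* Here $\sigma_i^2\ge1/(2HL)$, so $|g_{S,i}(\vartheta_i-\theta_i)|\le2p_{S,i}\le4HLp_{S,i}\sigma_i^2$. By (5), their total contribution is at most $4\Psi_N$.

*Bias of heavy arms.* Let $b_i=\mathbb E\tilde\theta_i-\theta_i$. Fact 1 gives $\mathbb E(\tilde\theta_i-\theta_i)^2\le2\sigma_i^2$, so $|b_i|\lesssim\sigma_i$. Since $\mathbb E\sin^2\tilde\theta_i=\sin^2\theta_i$, Taylor's theorem gives $|b_i|\sin2\theta_i\le2\sigma_i^2$. Consequently,

$$|b_i|\sin2\vartheta_i\le2\sigma_i^2+2|b_i||\theta_i-\vartheta_i|\lesssim\sigma_i^2+(\theta_i-\vartheta_i)^2.$$

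By Lemma 2(a), Lemma 4(a) and (5), we get $\sum_i|g_{S,i}b_i|\lesssim\Psi_N+u_S$.

*Fluctuation of heavy arms.* Let $Z_i=\tilde\theta_i-\mathbb E\tilde\theta_i$, which is zero for the other arms. Define the seminorm $\|z\|=\max_{S,S'\in A}\langle g_S-g_{S'},z\rangle$. By (5), $\mathbb E\|(\sigma_i\xi_i)_i\|\le2\Psi_N$. By Fact 1,

$$\big(\mathbb E\max_i|Z_i/\sigma_i|^L\big)^{1/L}\lesssim m^{1/L}\sqrt L\lesssim\sqrt L.$$

Fact 3 with $q=L$ and Markov's inequality give $\|Z\|\lesssim L\Psi_N$, except with probability $e^{-L}$.

Since $L\Psi_N\le c\varepsilon$, the total error is at most $Cc\varepsilon$. This is at most $\varepsilon/4$ for small $c$. ∎

Call a phase *valid* if $A$ contains an optimal action and every $S\in A$ has $\Delta_S\le\varepsilon$. The first phase is valid. If a valid phase satisfies the conclusion of Lemma 5, the optimal action survives and every survivor has gap at most $\varepsilon/2$.

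There are at most $T$ phases. For large $C_0$, with probability at least $1-1/T$, the counts are always nice and all phases are valid. The complementary event contributes at most $1$ to the regret.

### B.4 Summing the Regret

**Coverage rounds.** In a valid phase with nice counts, Lemma 4(b) shows that an action played in Step 1 satisfies

$$\Delta_S\le\varepsilon<\frac{u_S}c\lesssim L^3\sum_i\frac{p_i^{\theta,S}}{1+n_i}+\frac{mL^3}T.$$

Let $d_{i,t}\le H$ be the number of triggers of arm $i$ in round $t$, and let $n_{i,t}$ be its count before that round. The conditional mean of $d_{i,t}$ is $p_i^{\theta,S_t}$. In every run,

$$\sum_t\frac{d_{i,t}}{1+n_{i,t}}\le2H+2\ln(1+HT).$$

Indeed, rounds with $n_{i,t}<H$ contribute at most $2H$. The remaining terms telescope after applying $x\le2\ln(1+x)$ for $0\le x\le1$. The expected regret of all coverage rounds is therefore $O(HmL^4)$.

**Sampling rounds.** Phases with $N=1$ contribute at most $64$ in total. Assign every other phase to the largest power of two $N'\le\min\{N/2,T\}$. The phase has at most $64N'$ sampling rounds, so their regret is at most $64N'\varepsilon$. By the stopping rule, $\Psi_{N'}>c\varepsilon/L$.

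By (1), Lemma 4(a) and validity,

$$\mathrm{opt}(\theta)-f_{\pi_{N'}}(\theta)\le\varepsilon+(64+111)c\varepsilon\le2\varepsilon.$$

Apply Lemma 3 with $s=4L/(c\sqrt{N'})\ge T^{-1/2}$, and denote its functions by $\Lambda_i^{N'}$. They depend on $\theta$ and $N'$, but not on the run. By (4),

$$\frac{c\varepsilon}L<\Psi_{N'}\le\frac{c\varepsilon}{2L}+\frac{CL^2}{N'}\sum_i\Lambda_i^{N'}+\frac{HmL}{N'}.$$

Therefore

$$N'\varepsilon\lesssim L^3\sum_i\Lambda_i^{N'}+HmL^2.\tag{6}$$

Phases assigned to the same $N'$ have geometrically decreasing $\varepsilon$. Up to a constant, the right side of (6) thus bounds their total regret. There are $O(L)$ values of $N'$. Since the regret never exceeds $T$,

$$Reg_\mu(T)\lesssim HmL^4+L^3\sum_{N'}\sum_i\min\{\Lambda_i^{N'}(\theta),T\}.$$

Each minimum has prior expectation $O(\phi L^2)$. This proves part (1).

For part (2), the first inequality in (4) gives $N'\varepsilon\lesssim L\sqrt{mN'}+HmL^2$ in place of (6). Summing over the powers of two $N'\le T$ completes the proof. ∎

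## C Regret Analysis of CUCB (Proof of Theorem 2)

Fix an interior $\mu$ and an optimal action $S^*$. Put $v_i=\min\{\mu_i,1-\mu_i\}$. In this appendix, derivatives are taken with respect to the means.

### C.1 Monotone Multilinear Functions

If $h$ is multilinear and nonnegative on the cube, then $|\partial_jh(x)|\le h(x)/\min\{x_j,1-x_j\}$. Call a vector $y$ *short* if it has at most $K$ nonzero coordinates and $0\le y_j\le v_j/(2K)$ for all $j$. Changing one coordinate at a time gives

$$h(\mu+y)\le\big(1+\tfrac1{2K}\big)^Kh(\mu)\le2h(\mu)\qquad\text{for short }y.\tag{7}$$

Let $r$ be monotone and multilinear, and apply these facts to $h=\partial_ir$. For short $y$ we get $|\partial_i\partial_jr(\mu+y)|\le4\partial_ir(\mu)/v_j$. Exchanging $i$ and $j$ and taking the geometric mean bounds this derivative by $4\sqrt{\partial_ir(\mu)\partial_jr(\mu)/(v_iv_j)}$. Taylor's theorem and Cauchy–Schwarz then give

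$$|r(\mu+y)-r(\mu)-\langle\nabla r(\mu),y\rangle|\le2K\sum_i\frac{\partial_ir(\mu)\,y_i^2}{v_i}.\tag{8}$$

### C.2 Regret in One Round

Put $\delta=\bar\mu-\mu$ in round $t$. By Lemma 3 of [24], with probability at least $1-2m/t^2$,

$$0\le\delta_i\le\min\{1,\sqrt{6\ln T/T_i}\}\quad\text{for all }i.\tag{9}$$

Assume (9). Write $S=S_t$, $p_i=p_i^{D,S}$, $a_i=\partial_ir_S(\mu)$, $a_i^*=\partial_ir_{S^*}(\mu)$ and

$$q=BK\sum_ip_i\delta_i^2/v_i.$$

Conditions 1 and 2 give $0\le a_i\le Bp_i$. If $p_i=0$, the nonnegative multilinear function $\partial_ir_S$ vanishes at an interior point, and hence everywhere. So $r_S$ depends only on the arms with $p_i>0$, of which there are at most $K$. Among these, let $I$ contain the arms with $\delta_i\le v_i/(2K)$, and let $I'$ contain the others.

The gain in $r_S$ from raising the coordinates in $I'$ from $\mu$ to $\bar\mu$ is a nonnegative multilinear function of the coordinates in $I$. At $\mu$, Condition 2 bounds it by $B\sum_{i\in I'}p_i\delta_i\le2q$. By (7), it is at most $4q$ after the coordinates in $I$ have been raised. Together with (8), this gives

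$$r_S(\bar\mu)\le r_S(\mu)+\sum_{i\in I}a_i\delta_i+6q.$$

Let $y_i=0$ for $i\notin I$. For $i\in I$, let $y_i=\delta_i$ if $a_i^*\le a_i$, and $y_i=\delta_ia_i/a_i^*$ otherwise. Then $y$ is short, $y\le\delta$, and $a_i^*y_i^2\le a_i\delta_i^2$. By monotonicity and (8),

$$r_{S^*}(\bar\mu)\ge r_{S^*}(\mu+y)\ge r_{S^*}(\mu)+\sum_{i\in I}\min\{a_i,a_i^*\}\delta_i-2q.$$

The oracle guarantees $r_S(\bar\mu)\ge r_{S^*}(\bar\mu)$. Hence

$$\Delta_S\le\sum_{i\in I}(a_i-a_i^*)_+\delta_i+8q.\tag{10}$$

Apply Lemma 1 in direction $i$ to the affine functions $r_{S'}$, $S'\in\mathcal S$, with weights $\partial_ir_{S'}/B$ and with $b=B$, $H=1$, $\eta=1/T$. It gives $\Lambda_i(\mu)$, independent of $S$, such that

$$(a_i-a_i^*)_+^2\le\Lambda_i\,(a_i+B/T)\,\Delta_S.\tag{11}$$

Substituting (11) into (10) and using Cauchy–Schwarz,

$$\Delta_S\le\Big(\Delta_SBK\sum_i\Lambda_i(p_i+1/T)\delta_i^2\Big)^{1/2}+8q.$$

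It follows that

$$\Delta_S\lesssim BK\sum_i(\Lambda_i+1/v_i)(p_i+1/T)\,\delta_i^2.$$

### C.3 Summing over Rounds

The counter $T_i$ increases with conditional probability $p_i$. Therefore

$$\mathbb E\sum_{t\le T}\big(p_i^{D,S_t}+1/T\big)\min\{1,6\ln T/T_i\}\lesssim\ln^2T.$$

In every round, Condition 2 and the exactness of the oracle give $\Delta_{S_t}\le2BK$. So the rounds in which (9) fails contribute $O(BKm)$, and the total regret is at most $2BKT$. Hence

$$Reg_\mu(T)\lesssim BK\ln^2T\sum_i\min\{T,\Lambda_i+1/v_i\}.\tag{12}$$

Lemma 1(b) and the bound $\Pr\{1/v_i>\lambda\}\le2\phi/\lambda$ prove part (1).

For part (2), it suffices to show that, for almost every $\mu$, inequality (11) holds with finite constants $\Lambda_i$ that do not depend on $T$. By Fubini's theorem, all the maximal functions $M_u$ of Appendix A.2 with $u=2^{-j}$, $j\ge0$, are finite at almost every $\mu$. There are two cases.

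- If $a_i^*>0$, the proof of Lemma 1(a) for the pair $(S,S^*)$ needs only the finitely many levels $u\ge a_i^*/B$. These levels do not depend on $T$.
- If $a_i^*=0$, then $\mu_i$ minimizes the convex function $\mathrm{opt}$ along its line in $[0,1]^m$. Except on a null set, $\mu_i$ is not the right endpoint of the interval of minimizers. Then $\mathrm{opt}(\mu+he_i)=\mathrm{opt}(\mu)$ for some $h>0$. This gives $ha_i\le\Delta_S$ for every $S$, so (11) holds with $\Lambda_i=1/h$.

Part (2) now follows from (12). ∎

## D Lower Bound Proof (for Section 5)

We place a smooth prior on the block instance of [13] and use the testing argument of [4].

**The instance.** Form $n=\lfloor m/K\rfloor\ge2$ disjoint blocks of $K$ arms. Action $j$ triggers block $j$ and earns $B$ times the sum of its outcomes. Arm $i$ in block $j$ returns $\mathbb I\{U_j\le\mu_i\}$, where the $U_j$ are fresh independent uniform variables on $[0,1]$. Unused arms have independent uniform means. Conditions 1–3 hold.

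**The prior.** Put $\lambda=\phi/2$ and

$$s=\max\Big\{\frac{4\ln(2n)}{\lambda K},\ \frac1{16}\sqrt{\frac nT}\Big\}\le\frac18.$$

Independently for each block, draw $z\in[1/4,3/4]^K$ with density proportional to $\exp(-\lambda|\sum_iz_i-K/2|)$. Choose a block $J$ uniformly, and obtain $\mu$ from $z$ by adding $s$ to every coordinate of block $J$.

Given the other coordinates, the density of $z_i$ has a $\lambda$-Lipschitz logarithm on an interval of length $1/2$. It is therefore at most $\lambda/(1-e^{-\lambda/2})\le\phi$. So the prior is $\phi$-smooth given $J$, and hence $\phi$-smooth. For $K=1$, it is a product prior given $J$.

A sum of independent uniform variables has a symmetric unimodal density. Thus $|\sum_iz_i-K/2|$ has a density proportional to $e^{-\lambda x}$ times a nonincreasing function, and it exceeds $x$ with probability at most $e^{-\lambda x}$. With probability at least $1-ne^{-\lambda Ks/4}\ge1/2$, all block sums of $z$ are within $Ks/4$ of $K/2$. On this event, every action other than $J$ has gap at least $BKs/2$.

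**Testing.** Fix such a $z$ and reveal it to the player. Let $P_0$ be the law of the interaction under means $z$, and let $P_j$ be its law when $J=j$. Let $N_j(t)$ be the number of plays of action $j$ before round $t$.

Shifting a block changes only two outcome probabilities. The all-ones pattern gains $s$, and the all-zeros pattern loses $s$. After the shift, their probabilities are at least $1/4$ and $1/8$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, one play of action $j$ contributes at most $12s^2$ to $\mathrm{KL}(P_0\|P_j)$. By Pinsker's and Jensen's inequalities,

$$\frac1n\sum_jP_j\{S_t=j\}\le\frac1n+\frac1n\sum_j\sqrt{6s^2\,\mathbb E_0N_j(t)}\le\frac12+\sqrt{\frac{6s^2(t-1)}n}.$$

This is at most $2/3$ for all $t\le T_0=\lceil n/(256s^2)\rceil$, and $T_0\le T$ by the choice of $s$. Consequently,

$$\mathbb E_\mu Reg_\mu(T)\ge\frac12\cdot\frac{T_0}3\cdot\frac{BKs}2\gtrsim\frac{BKn}s\gtrsim B\min\Big\{\frac{\phi mK}{\ln(2m)},\ \sqrt{mKT}\Big\}.\qquad∎$$
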